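# Hebbian dreaming without interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The "Learning and Dreaming" network is a Hopfield-type memory that is trained on noisy examples and reorganized during sleep. Agliari et al. (2024) obtained its replica-symmetric free energy by interpolating a three-layer spin glass with complex weights. We give a direct proof on the original Gibbs measure. The energy is an affine function of a ridge-regression loss, so adding a neuron or an archetype changes it by the square of one scalar. Under replica symmetry that scalar is asymptotically Gaussian, and both the free energy and the self-consistency equations follow from a one-dimensional Gaussian integral. Self-averaging is needed only at the given values of the control parameters, and the result is exact for every number of examples. We also restore an additive constant missing from the published formula and correct a misprint.

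*Keywords:* Hebbian learning, dreaming, cavity method, ridge regression

## 1. Introduction

How much machinery does it take to compute the free energy of a network that learns from examples and then sleeps? For the Learning and Dreaming (LaD) model, this free energy is given by Theorem 1 of Agliari et al. (2024), hereafter *the original article*. That theorem assumes that the order parameters self-average, and the phase diagrams of the model rest on it.

The known proof follows the scheme of Agliari, Alemanno, Barra, and Fachechi (2019), which is still in use for multilayer extensions (Barra, Durante, Ladiana, & Marra Solazzo, 2026).¹ Two Hubbard–Stratonovich transformations produce a three-layer system with complex weights, and the non-retrieved patterns are replaced by Gaussian ones. An interpolating system with tunable fields is then differentiated, solved at one end and integrated back. The remainder is discarded by imposing self-averaging, around fixed values, along the whole interpolation. Stationarity is imposed afterwards.

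Here we compare the network with the same network enlarged by one archetype or by one neuron. Each comparison is a rank-one update, and the free energy is the sum of the increments. The proof needs no auxiliary layers, complex weights, interpolating system or universality theorem. Beyond elementary probability, it uses the central limit theorem and the Marchenko–Pastur law.

The general method is the cavity method (Mézard, Parisi, & Virasoro, 1987; Talagrand, 2011), with increments summed as in Aizenman, Sims, and Starr (2003). The closest rigorous precedent is Pastur, Shcherbina, and Tirozzi (1994), who derived the replica-symmetric equations of the standard Hopfield model from self-averaging. Shamir and Sompolinsky (2000) applied cavity arguments to the pseudo-inverse rule. Leaving out a row or a column is familiar in regression (El Karoui, Bean, Bickel, Lim, & Yu, 2013), and our Lemma 2(i) is an elementary version of a projection principle studied by Wee and Tatikonda (2023). Quadratic minimization problems for the dreaming kernel and energy appear in Agliari, Aquaro, Alemanno, and Fachechi (2023) and in Stojnic (2026). Our contribution is to combine these ideas into a proof for the LaD model.

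Results that do not assume self-averaging are known for orthogonally invariant couplings (e.g., Fan & Wu, 2021) and for the standard Hopfield model (Ali et al., 2026). They concern other couplings, require much heavier tools, and are not used here.

Section 2 presents the model, Section 3 states and proves the theorem, and Section 4 discusses its scope.

¹ The original proof is in supplementary material that we have not consulted. Our account relies on the main text, on its preprint version (Aquaro et al., 2022) and on the 2019 paper.

## 2. The network as a ridge regression

There are $K$ archetypes $\xi^\mu\in\{\pm1\}^N$ with independent uniform entries. Each is seen through $M$ examples $\xi_i^\mu\chi_i^{\mu,j}$, where the $\chi$'s are independent signs of mean $r\in(0,1]$. Put $\rho=(1-r^2)/(Mr^2)$ and $\Gamma=r^2(1+\rho)$, and define the $N\times K$ matrix

$$X_{i\mu}=\frac{1}{M\sqrt\Gamma}\sum_{j=1}^M\xi_i^\mu\chi_i^{\mu,j}.$$

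Its entries are independent, bounded and centered, with unit variance. Each is distributed as

$$x=\xi\,\frac{1+\sqrt\rho\,\vartheta_M}{\sqrt{1+\rho}},$$

where $\xi$ is a uniform sign and $\vartheta_M$ is the standardized sum of $M$ of the $\chi$'s (zero if $r=1$).

We treat simultaneously the model with *Gaussian noise*, in which the columns $\mu\ge2$ of $X$ are standard Gaussian. The known proof is carried out for this second model (Aquaro et al., 2022, Definition 3 and Remark 2).

Fix $\alpha,\beta,t>0$ and set $a=\beta(1+t)$. Limits are taken along every sequence with $N\to\infty$ and $K/N\to\alpha$.

**Definition 1.** With $C=X^\top X/N$, the cost function $\mathcal E$ and the extensive free energy $F$ are given by

$$H(\sigma):=-\beta\mathcal E(\sigma)=\frac a{2N}\,\sigma^\top X(1+tC)^{-1}X^\top\sigma,\qquad F(N,K)=\mathbb E\log\sum_{\sigma\in\{\pm1\}^N}e^{H(\sigma)+h_N\xi^1\cdot\sigma}.\tag{1}$$

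Here $h_N=hN^{-\gamma}$, with any $h\ge0$ and $\gamma>0$. The original definition has $h=0$. We allow a vanishing field so that the spin-flip symmetry can be broken; it changes $F/N$ by at most $h_N$.

We write $\langle\cdot\rangle$ for the Gibbs average and use superscripts $(1),(2),\dots$ for replicas. Probabilistic statements refer to $\mathbb E\langle\cdot\rangle$.

For $\lambda>0$ let

$$R=(\lambda+tX^\top X)^{-1},\quad G=\lambda(\lambda+tXX^\top)^{-1},\quad w=RX^\top\sigma,\quad v=\sigma-tXw.\tag{2}$$

Then $v=G\sigma$ and $\lambda w=X^\top v$. Set $H=\frac a2\sigma^\top XRX^\top\sigma$. This agrees with (1) for $\lambda=N$, the value we use unless otherwise stated. Completing the square gives

$$H=\frac a{2t}(N-L),\qquad L=\min_{u\in\mathbb R^K}\big\{|\sigma-tXu|^2+t\lambda|u|^2\big\}=\sigma^\top G\sigma,\tag{3}$$

with the minimum attained at $u=w$. Thus $w$ is the vector of regression coefficients and $v$ is the residual. Comparison with $u=0$ yields

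$$|v|^2+t\lambda|w|^2\le N.\tag{4}$$

For $\lambda=N$ or $N+1$, the law of Marchenko and Pastur (1967) gives, in probability,

$$\frac{\operatorname{tr}G}N\to\frac1{D_0},\qquad \operatorname{tr}R\to\frac\alpha{B_0},\tag{5}$$

where $(D_0,B_0)$ is the positive solution of $D_0=1+\alpha t/B_0$, $B_0=1+t/D_0$. Changing the law of one column does not affect these limits.

Write $w_\perp=(w_2,\dots,w_K)$. The example magnetization is $m_\eta=\sum_iX_{i1}\sigma_i/(N\sqrt{1+\rho})$.

**Assumption 1 (replica symmetry).** There are constants $\bar m_\eta,q,p,s_v,s_w$ such that, in probability,

$$m_\eta\to\bar m_\eta,\quad \frac{v^{(1)}\!\cdot v^{(2)}}N\to q,\quad \frac{|v|^2}N\to q+s_v,\quad w_\perp^{(1)}\!\cdot w_\perp^{(2)}\to p,\quad |w_\perp|^2\to p+s_w.\tag{6}$$

The constants $q,p,s_v,s_w$ are necessarily nonnegative. The parameters of the original article are

$$\bar q=q,\qquad \bar Q=q+s_v-\frac t{aD_0},\qquad \bar p=\frac{a^2p}{\alpha\beta},\qquad \bar D=D:=D_0+ats_w.\tag{7}$$

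We also set $B:=1-a(\bar Q-\bar q)=B_0-as_v$.

**Remark 1.** Assumption 1 is the original hypothesis written in real variables. The original overlaps are $q_{jl}=k^{(j)}\cdot k^{(l)}/N$ and $p_{jl}=z_\perp^{(j)}\cdot z_\perp^{(l)}/K$. Here $k=\sigma+i\sqrt{t/a}\,\phi$, and $(z,\phi)$ has weight

$$\exp\Big(-\frac{|\phi|^2}2-\frac{|z|^2}{2(1+t)}+\sqrt{\beta/N}\,k^\top Xz\Big).$$

Given $\sigma$, the vector $z$ is Gaussian with mean $a\sqrt{N/\beta}\,w$ and covariance $(1+t)NR$. The moments of $k$ obey Wick's rule with mean $v$ and covariance $-(t/a)G$. By (4), the overlaps therefore have conditional variance $O(1/N)$. By (5), their conditional means are

$$\frac{v^{(j)}\cdot v^{(l)}}N-\delta_{jl}\frac t{aD_0}+o(1),\qquad \frac{a^2}{\alpha\beta}\,w_\perp^{(j)}\cdot w_\perp^{(l)}+\delta_{jl}\frac{1+t}{B_0}+o(1).$$

So $m_\eta,q_{12},q_{11},p_{12},p_{11}$ have converging means and vanishing variances exactly when (6) holds. Their limits $\bar m_\eta,\bar q,\bar Q,\bar p,\bar P$ satisfy (7), where $\bar D=1+\frac{\alpha t}{1+t}(\bar P-\bar p)$. The variables $z$ and $k$ will not be used again.

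## 3. Analytical results

Let $\psi$ be an independent standard Gaussian and $\kappa=a\bar m_\eta/[D(D+t)]$. Define the following function of $(\bar m_\eta,\bar p,\bar q,\bar Q,D)$:

$$\begin{aligned}\mathcal A_M={}&\frac\alpha2\log(1+t)-\frac{a(1+\rho)\bar m_\eta^2}{2D(D+t)}+\frac\alpha2\Big(\frac{a\bar q}B-\log B\Big)+\mathbb E\log\cosh\Big[\kappa+\kappa\sqrt\rho\,\vartheta_M+\frac{\sqrt{\alpha\beta\bar p}}D\psi\Big]\\&-\frac{\alpha t\bar p}{2D(1+t)}-\frac{a(D-1)\bar Q}{2t}+\frac{\alpha\beta\bar p}2(\bar q-\bar Q)+\frac{a(D-1)}{2tD}+\log\frac2{\sqrt D}.\end{aligned}\tag{8}$$

Its large-dataset form $\mathcal A$ is obtained by making $\vartheta_M$ standard Gaussian. The argument of $\cosh$ can then be written as

$$\frac1D\sqrt{\alpha\beta\bar p+\rho\Big(\frac{a\bar m_\eta}{D+t}\Big)^2}\;\psi+\frac{a\bar m_\eta}{D(D+t)}.\tag{9}$$

Finally, let

$$c(\alpha,t)=\frac12\log D_0+\frac\alpha2\Big(\log\frac{B_0}{1+t}+\frac1{B_0}-1\Big).\tag{10}$$

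**Theorem 1.** *Under Assumption 1 we have $B>0$, and the following statements are equivalent:*

*(S) the limiting order parameters are a stationary point of $\mathcal A_M$;*

*(U) the variables $Nw_2^2$ are uniformly integrable.*

*With Gaussian noise, both always hold. In either model, whenever they hold,*

$$\lim\frac{F(N,K)}N=\mathcal A_M+c(\alpha,t),\qquad |\mathcal A_M-\mathcal A|\le\frac{2\beta\sqrt{1+M\rho}}M.\tag{11}$$

Statement (S) is the extremization that the original theorem prescribes. Statement (U) says that the archetypes other than the first act as noise, with coefficients of order $N^{-1/2}$. Since the two are equivalent, (U) adds nothing to the original prescription.

**Remark 2.** Formula (11) is the original formula with two corrections.

First, the published version of (9) has an extra factor $1/\bar D$ inside the squared bracket. This is a misprint: Eq. (26) of the original article is the stationarity condition for (9) as written here.

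Second, the integral representation in Eq. (22) of that article omits the factor $\det[(1+tC)/(1+t)]^{1/2}$, which contributes $c(\alpha,t)$. Indeed, $c(\alpha,0)=0$ and

$$\partial_tc=\frac\alpha2\Big(\frac1{D_0+t}-\frac1{1+t}\Big)<0,$$

which by (5) is the limiting derivative of $\frac1{2N}\log\det\frac{1+tC}{1+t}$. Without this constant the formula would tend to $\log2-c$ as $\beta\to0$, whereas the free energy tends to $\log 2$. The constant does not affect the phase diagrams.

Before starting the proof, we rewrite (8) in the variables $(n,p,D,q,B)$, where $n=\sqrt{1+\rho}\,\bar m_\eta/(D+t)$. Put $g=nx+\sqrt p\,\psi$ and $T=\tanh(ag/D)$, and let

$$\Phi=\frac a{2t}-\frac12\log D+\mathbb E\log\sum_{\varepsilon=\pm1}e^{-a(\varepsilon-tg)^2/(2tD)},\qquad \Psi=\frac{aq}{2B}-\frac12\log B.\tag{12}$$

Expanding the square and using $\mathbb Eg^2=n^2+p$, we find

$$\mathcal A_M=\frac\alpha2\log(1+t)+\Phi+\alpha\Psi-\frac{an^2}2-\frac{(D-1)(aq+1-B)}{2t}-\frac{ap(1-B)}2.\tag{13}$$

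Stationarity in $q$ and $B$ is equivalent to

$$D=1+\frac{\alpha t}B,\qquad p=\frac{\alpha q}{B^2}.\tag{14}$$

Stationarity in $n$, $p$ and $D$, with a one-sided derivative at $p=0$, reads

$$(D+t)n=\mathbb E[xT],\quad D^2(\bar Q-q)=1-\mathbb ET^2-\frac{tD}a,\quad D^2\bar Q=\mathbb E[1-2tgT+t^2g^2]-\frac{tD}a.\tag{15}$$

Adding an archetype will produce $\Psi$ and (14). Adding a neuron will produce $\Phi$ and (15).

### 3.1. Exact updates

Primes denote quantities after an update.

**Lemma 1.**

*(i) Append a column $\mathbf x$ to $X$, with $\lambda=N$. Put $y=\mathbf x\cdot v/\sqrt N$ and $b=1+t\,\mathbf x^\top G\mathbf x/N$. Then*

$$H'-H=\frac{ay^2}{2b},\qquad \sqrt N\,w'_{K+1}=\frac yb.$$

*(ii) Append a row $\mathbf x$ to $X$ and a spin $\varepsilon$ to $\sigma$, with $\lambda$ fixed. Put $y=\varepsilon-t\,\mathbf x\cdot w$ and $d=1+t\,\mathbf x^\top R\mathbf x$. Then*

$$H'-H=\frac a{2t}\Big(1-\frac{y^2}d\Big),\qquad v'_{N+1}=\frac yd,\qquad w'-w=v'_{N+1}R\mathbf x.$$

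*(iii) Change $\lambda$ from $N$ to $N+1$. Then $w$ and $v/\sqrt N$ move by $O(1/N)$ in norm, and $H'-H=-\frac a2|w|^2+O(1/N)$, uniformly in $X$ and $\sigma$.*

*Proof.* (i) The Sherman–Morrison formula gives $G'=G-tG\mathbf x\mathbf x^\top G/(Nb)$. Insert this into (3) and into $Nw'_{K+1}=\mathbf x^\top G'\sigma$.

(ii) At $u=w+\delta$, the new loss is $L+t\delta^\top R^{-1}\delta+(y-t\mathbf x\cdot\delta)^2$. It is minimized by $\delta=(y/d)R\mathbf x$, with value $L+y^2/d$.

(iii) Since $R-R'=R'R$, we have $w-w'=R'w$ and $H'-H=-\frac a2w\cdot w'$. Now use (4) and the bounds $\|R'\|,\|G'-G\|\le1/N$. ∎

In our applications $\mathbf x$ is independent of the old system. For fixed $A$ and $u$, independence of its entries gives $\operatorname{Var}(\mathbf x^\top A\mathbf x)=O(\|A\|_F^2)$ and $\mathbb E(\mathbf x\cdot u)^4=O(|u|^4)$. Hence $b\to B_0$ and $d\to D_0$ in probability, and $\mathbb E\langle y^4\rangle=O(1)$ before either update.

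In (ii) the moment bound survives the update. For fixed $\varepsilon$ the new weight is a decreasing function of $|y|$, so by Chebyshev's association inequality it can only lower the mean of $y^4$. Since $d\ge1$ and the neurons are exchangeable,

$$\mathbb E\langle (v_i')^4\rangle'\le\mathbb E\langle y^4\rangle'=O(1)\qquad\text{for every }i.\tag{16}$$

### 3.2. Passing to the limit

Let $\theta$ be a vector of fixed dimension depending on the disorder and on $\sigma$, and let $\nu$ be a random probability measure. We write $\theta\Rightarrow\nu$ if, for each $\ell$, the replicas $(\theta^{(1)},\dots,\theta^{(\ell)})$ converge in law to $\ell$ independent samples from one realization of $\nu$. By the method of moments, this is equivalent to joint convergence in law of $\langle f(\theta)\rangle$ to $\nu(f)$, for any finite family of bounded continuous $f$.

**Lemma 2.**

*(i) Let $u$ be a vector of bounded norm depending on the disorder and on $\sigma$. Suppose that $u^{(1)}\cdot u^{(2)}\to q$, $|u|^2\to q+s$ and $\max_i|u_i|\to0$ in probability. Let $\mathbf x$ be new disorder, with i.i.d. centered entries of a fixed law and unit variance. Then $\mathbf x\cdot u\Rightarrow\mathcal N(\sqrt q\,\psi,s)$, asymptotically independently of the old disorder and replicas.*

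*(ii) Let $\theta\Rightarrow\nu$, let $U=U(\theta)$ be continuous, and put $\langle\cdot\rangle'=\langle\,\cdot\,e^U\rangle/\langle e^U\rangle$. Suppose that $\theta$ is tight under $\mathbb E\langle\cdot\rangle'$, and that $U$ is bounded in $L^1$ under both measures. Then $\nu(e^U)<\infty$ almost surely, and $\theta\Rightarrow e^U\nu/\nu(e^U)$ under $\langle\cdot\rangle'$. If $U$ is uniformly integrable under both measures, then also $\mathbb E\log\langle e^U\rangle\to\mathbb E\log\nu(e^U)$.*

*Proof.* (i) Condition on the old disorder and on $\ell$ replicas. By Lindeberg's theorem, $(\mathbf x\cdot u^{(j)})_{j\le\ell}$ is asymptotically centered Gaussian, with the deterministic covariance $q+s\delta_{jl}$.

(ii) Jensen's inequality gives

$$\langle U\rangle\le\log\langle e^U\rangle\le\langle U\rangle'.$$

So $\log\langle e^U\rangle$ is tight, and it is uniformly integrable if $U$ is. Take continuous, compactly supported cutoffs $0\le\tau_k\uparrow1$, equal to $1$ on the ball of radius $k$. For bounded continuous $f$, the averages $\langle fe^U\tau_k\rangle$ converge jointly in law to $\nu(fe^U\tau_k)$. Tightness of $\langle e^U\rangle$ and monotone convergence then give $\nu(e^U)<\infty$. The remainder

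$$\langle e^U(1-\tau_k)\rangle=\langle e^U\rangle\,\langle1-\tau_k\rangle'$$

tends to zero in probability as $k\to\infty$, uniformly in $N$. We may therefore remove the cutoff, and both claims follow. ∎

The only integral we need is the following. If $y\sim\mathcal N(m,s)$, then $\mathbb Ee^{\omega y^2/2}$ is finite exactly when $\omega s<1$. In that case

$$\mathbb Ee^{\omega y^2/2}=\frac{e^{\omega m^2/[2(1-\omega s)]}}{\sqrt{1-\omega s}},\quad\text{and the tilted law is }\ \mathcal N\Big(\frac m{1-\omega s},\frac s{1-\omega s}\Big).\tag{17}$$

### 3.3. Adding an archetype

**Proposition 1.** *Under Assumption 1, $B>0$ and (U) is equivalent to (14). If (U) holds, then*

$$F(N,K+1)-F(N,K)\to\Psi+\tfrac12\log B_0.$$

*Proof.* Use Lemma 1(i) and write $\zeta=y/b=\sqrt N\,w'_{K+1}$. The columns $2,\dots,K+1$ are exchangeable, so (6) gives

$$\alpha\,\mathbb E\langle\zeta^{(1)}\zeta^{(2)}\rangle'\to p,\qquad \alpha\,\mathbb E\langle\zeta^2\rangle'\to p+s_w.\tag{18}$$

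By (16), $\max_i|v_i|/\sqrt N\to0$ in probability. Lemma 2(i) thus gives $y\Rightarrow\mathcal N(\sqrt q\,\psi,s_v)$.

We apply Lemma 2(ii) to $\theta=(y,b)$ and $U=ay^2/(2b)=ab\zeta^2/2$. Before the update, $U$ is bounded in $L^2$. After the update, $U$ is bounded in $L^1$ by (18), and it is uniformly integrable under (U). Here we use that $1\le b\le1+t|\mathbf x|^2/N$ is bounded. With Gaussian noise it is bounded up to exponentially small tails, which are negligible because $\zeta^2\le N/t$. The same bounds make $\theta$ tight.

Lemma 2(ii) and (17), with $\omega=a/B_0$, now give $B=B_0-as_v>0$ and, under (U), the stated increment. They also show that after the update

$$\zeta\Rightarrow\mathcal N\Big(\frac{\sqrt q\,\psi}B,\ s_*\Big),\qquad s_*=\frac1a\Big(\frac1B-\frac1{B_0}\Big).$$

By (7) and the equation for $D_0$, the system (14) says precisely that $s_w=\alpha s_*$ and $p=\alpha q/B^2$. Under (U), these identities follow by passing to the limit in (18). Conversely, if they hold, then the means of the nonnegative variables $\zeta^2$ converge to the mean of their limit law. This implies (U). ∎

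### 3.4. Adding a neuron

**Proposition 2.** *Under Assumption 1 and (U), the equations (15) hold, and*

$$F(N+1,K)-F(N,K)\to\Phi+\tfrac12\log D_0-\tfrac a2(n^2+p+s_w).$$

*Proof.* We begin with two observations. First, (U) gives

$$\mathbb P\big(\max_{\mu\ge2}|w_\mu|>\delta\big)\le \frac K{N\delta^2}\,\mathbb E\big\langle Nw_2^2\,\mathbf 1_{\{Nw_2^2>N\delta^2\}}\big\rangle\to0.$$

Second, by (4) and (6), the Gibbs covariance matrix $\Sigma$ of $v$ satisfies

$$4\,\mathbb E\|\Sigma\|_F^2=\mathbb E\big\langle[(v^{(1)}-v^{(2)})\cdot(v^{(3)}-v^{(4)})]^2\big\rangle=o(N^2).$$

Hence $w_1=\sum_iX_{i1}v_i/N$ has vanishing Gibbs variance. Every subsequence therefore has a further subsequence along which $w_1\Rightarrow\delta_{\tilde n}$, for some bounded random variable $\tilde n$. We work along such a subsequence and will show that $\tilde n=n$.

*The update.* Change $\lambda$ to $N+1$ and $h_N$ to $h_{N+1}$. By Lemma 1(iii) and $N|h_{N+1}-h_N|\to0$, the Boltzmann weights are multiplied by

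$$\exp\big(-\tfrac a2|w|^2+o(1)\big),\tag{19}$$

with a uniform error. This factor is bounded above and below, and it is asymptotically independent of $\sigma$. All the limits above are therefore preserved.

Now append a row $\mathbf x$ and a uniform spin $\varepsilon$. The field on $\varepsilon$ changes the weights by $1+o(1)$ and can be ignored. By Lemma 2(i), given $\varepsilon$, the variable $y=\varepsilon-t\,\mathbf x\cdot w$ has limit law

$$\mathcal N(\varepsilon-t\tilde g,\ t^2s_w),\qquad \tilde g=\tilde nx_1+\sqrt p\,\psi,$$

where $\tilde n,x_1,\psi$ are independent.

Apply Lemma 2(ii) to $\theta=(\varepsilon,y,d,x_1,w_1)$ and $U=\frac a{2t}(1-y^2/d)$. Its hypotheses follow from the fourth-moment bounds in Section 3.1. In (17) we have $\omega=-a/(tD_0)$ and $1-\omega t^2s_w=D/D_0$. The limiting weight of the spin value $\varepsilon$ is thus

$$e^{a/(2t)}\sqrt{D_0/D}\;e^{-a(\varepsilon-t\tilde g)^2/(2tD)}.\tag{20}$$

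In the limit, $\varepsilon$ therefore has mean $\tanh(a\tilde g/D)$. Given $\varepsilon$, the residual $v'_{N+1}=y/d$ has law

$$\mathcal N\Big(\frac{\varepsilon-t\tilde g}D,\ \frac ta\Big(\frac1{D_0}-\frac1D\Big)\Big).\tag{21}$$

Its first two moments converge, by (16).

*The order parameters.* In the enlarged network, $\sqrt{1+\rho}\,m'_\eta$ and $w'_1$ are the averages over $i$ of $X_{i1}\sigma_i$ and $X_{i1}v'_i$. For bounded Lipschitz $f$, exchangeability of the neurons gives

$$\mathbb E\big\langle f(w_1')\,(\sqrt{1+\rho}\,m'_\eta-Dw_1')\big\rangle'=\mathbb E\big\langle f(w_1')\,x_1(\varepsilon-Dv'_{N+1})\big\rangle'.$$

By Lemma 1(ii), $|w'-w|\le|v'_{N+1}||\mathbf x|/N\to0$ in probability. Passing to the limit with (21), we get

$$\mathbb E\big[f(\tilde n)\,((D+t)n-D\tilde n)\big]=t\,\mathbb E[f(\tilde n)x_1\tilde g]=t\,\mathbb E[f(\tilde n)\tilde n].$$

Since $f$ is arbitrary, $\tilde n=n$ almost surely. So $\tilde g=g$, and no subsequence is needed.

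Exchangeability and (21) now give $\sqrt{1+\rho}\,\bar m_\eta=\mathbb E[xT]$ and

$$s_v=\frac{1-\mathbb ET^2}{D^2}+\frac ta\Big(\frac1{D_0}-\frac1D\Big),\qquad q+s_v=\frac{\mathbb E[1-2tgT+t^2g^2]}{D^2}+\frac ta\Big(\frac1{D_0}-\frac1D\Big).$$

By (7), these are the equations (15).

Finally, (19) contributes $-\frac a2(n^2+p+s_w)$ to the increment of $F$. The expected logarithm of the sum of (20) over $\varepsilon$ contributes $\Phi+\frac12\log D_0$. ∎

### 3.5. The free energy

*Proof of Theorem 1.* Statement (S) consists of (14) and (15). By Proposition 1, $B>0$ and (S) implies (U). By Propositions 1 and 2, (U) implies (S).

With Gaussian noise, multiply the columns $2,\dots,K$ of $X$ on the right by an orthogonal matrix. This preserves their law, the matrix $G$ and the Gibbs measure, while it rotates $w_\perp$. The law of $w_\perp$ is therefore rotation invariant. By (4), $\mathbb E\langle w_2^4\rangle\le3/[t(K-1)]^2$, and (U) follows.

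Assume (U). Starting from a fixed point, reach $(N,K)$ by unit steps through the points $(j,\lceil\alpha j\rceil)$, $j\le N$, followed by $o(N)$ steps in $K$. The increments converge along every sequence with $K/N\to\alpha$, so averaging them gives

$$\lim\frac{F(N,K)}N=\Phi+\alpha\Psi+\frac12\log D_0+\frac\alpha2\log B_0-\frac a2(n^2+p+s_w).\tag{22}$$

By (14) and $s_w=\alpha s_*$,

$$\frac{(D-1)(aq+1-B)}{2t}+\frac{ap(1-B)}2=\frac{ap}2+\frac\alpha2\Big(\frac1B-1\Big)=\frac a2(p+s_w)+\frac\alpha2\Big(\frac1{B_0}-1\Big).$$

Substituting this into (13) shows that (22) equals $\mathcal A_M+c(\alpha,t)$.

It remains to compare $\mathcal A_M$ with $\mathcal A$; they coincide if $r=1$. Let $Y_j$ be i.i.d., centered and of unit variance. The Wasserstein-1 distance between $M^{-1/2}\sum_{j\le M}Y_j$ and a standard Gaussian is at most $\mathbb E|Y_1|^3/\sqrt M$ (Goldstein, 2010). For the standardized $\chi$'s, $\mathbb E|Y_1|^3\le2/\sqrt{1-r^2}$. Moreover, $\log\cosh$ is 1-Lipschitz, and $|\kappa|\le\beta$ because $D\ge1$ and $|\bar m_\eta|\le1$. Hence

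$$|\mathcal A_M-\mathcal A|\le\frac{2\beta\sqrt\rho}{\sqrt{M(1-r^2)}}=\frac{2\beta}{Mr}=\frac{2\beta\sqrt{1+M\rho}}M.\qquad∎$$

**Corollary 1.** *Under Assumption 1 and (U), the order parameters solve (14) and (15) for every $M$. With $\vartheta_M$ replaced by a standard Gaussian, these are the original self-consistency equations for $\bar m_\eta,\bar p,\bar q,\bar Q,\bar D$.*

*Proof.* The first claim is (S). For the second, take $\xi=1$ by symmetry and put $\bar m=\mathbb ET$ and $\hat q=\mathbb ET^2$. Gaussian integration by parts gives

$$\sqrt{1+\rho}\,\mathbb E[xT]=\bar m+\rho\kappa(1-\hat q),\qquad \mathbb E[gT]=(D+t)n^2+\frac{ap}D(1-\hat q).$$

Substitute these into (15) and use (7). ∎

## 4. Conclusions

*On the origin of the formula.* The free energy (22) is the sum of three contributions: a new archetype, a new neuron, and a change of normalization. The first two are the same Gaussian integral with opposite signs in the exponent. The self-consistency equations state that the added neuron or archetype is statistically identical to the others.

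*On the hypotheses.* As in the original article, replica symmetry is assumed, and it is not expected to hold for all parameter values. With Gaussian noise, nothing else is needed. For the discrete dataset, the formula holds whenever the order parameters extremize it, and this happens exactly under (U). We do not claim that self-averaging alone prevents a second discrete archetype from being retrieved; the known proof sets that possibility aside when it replaces those archetypes by Gaussian noise.

As an outlook, Lemma 1 is exact and does not involve replica symmetry. It may therefore also serve as a starting point for the analysis of the model when that symmetry is broken.
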